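# The Optimal Competitive Ratio of Truthful Online Data Auctions with a Known Non-increasing Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one copy of a data product to $n$ buyers who have arbitrary private valuations and arrive in uniformly random order. Valuations decay according to a known positive non-increasing discount function. Each buyer bids once, and may misreport his value or delay his bid. Revenue is compared with the expected revenue of the offline Vickrey auction. Xue and Li gave an $O(n\log n)$-competitive mechanism when every discount class has at least two buyers.

We determine the optimal worst-case ratio, including its leading constant. If the discounts at the first two arrivals differ by a factor of at most $\kappa$, it is $(1+o(1))(4\ln n+\ln\kappa)$. Our mechanism is truthful in expectation in both value and time. The lower bound needs only value-truthfulness and individual rationality.

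For discount classes of comparable size, we reduce the ratio from $O(\log n)$ to a constant, with a value-truthful mechanism in which no winner gains by delaying. We also raise the lower bound for the discounted secretary problem from $\Omega(\log n/\log\log n)$ to the harmonic number $H_n$, which matches the known $O(\log n)$ upper bound.

## 1 Introduction

An exclusive right to a dataset can be sold only once, and it is worth less as the data ages. A seller with no prior on valuations has to learn a price from early bids while the product loses value. The buyers, in turn, may wait if they expect a better offer later.

Xue and Li [1] modeled this trade as an online auction with a discount function $d(t)$. They grouped the arrivals into *discount classes*, within which $d$ varies by at most a constant factor $B$, and ran an observe-then-select auction in one class. Let $n_c$ be the size of class $c$. For classes of comparable size, and a polynomially bounded ratio between the two highest valuations, they obtained ratios $O(\log^2 n)$ and $O(\log n)$. Assuming only $n_c\ge2$ for all $c$, they obtained $O(n\log n)$.

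In this work we show that a logarithmic ratio needs no condition on the valuations, and only one on a known non-increasing discount. Let $\kappa$ bound the ratio between the discounts at the first two arrivals. We design a truthful-in-expectation mechanism with ratio $(1+o(1))(4\ln n+\ln\kappa)$, and prove that this is optimal in the worst case over such discounts. The condition $n_1\ge2$ allows $\kappa=B$, so under that condition the optimal ratio is $(4+o(1))\ln n$. Table 1 summarizes our results.

**Table 1.** Competitive ratios for random arrival order, a known non-increasing discount, and fixed $B$.

| Setting | Earlier work | This work |
|---|---|---|
| First two discounts within a factor $\kappa$ | unbounded if $\kappa$ is unrestricted [1] | $(1+o(1))(4\ln n+\ln\kappa)$, tight |
| $n_1\ge 2$ | $O(n^2)$; $O(n\log n)$ if all $n_c\ge2$; $\Omega(\frac{\log n}{\log\log n})$ [1] | $(4+o(1))\ln n$, tight |
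| Also $n_c\le\eta n_1$; semi-time-truthfulness | $O(\eta^2\log n)$, under further conditions [1] | $O(\eta^2)$ |
| Discounted secretary problem | $\Omega(\frac{\log n}{\log\log n})$ and $O(\log n)$ [2] | $(1+o(1))\ln n$, tight |

Our upper bound contradicts an $\Omega(n)$ lower bound stated in [1] for $n_1\ge2$. Section 5.3 identifies the step of that argument which fails.

Section 2 reviews related work and Section 3 gives the model and the main theorem. Section 4 proves the lower bounds. Section 5 presents and analyzes the mechanisms, and Section 6 concludes.

## 2 Related Work

Without discounts, Hajiaghayi et al. [3] gave online auctions that are constant-competitive with the Vickrey auction, and Buchbinder et al. [4] used linear programming to study incentives to change one's arrival position. With discounts, Wu et al. [5] studied social welfare and Romano et al. [6] studied posted prices. The work closest to ours is [1].

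Babaioff et al. [2] studied the discounted secretary problem, in which agents are honest and the goal is to select a large discounted value. For known discounts they proved the bounds $\Omega(\log n/\log\log n)$ and $O(\log n)$.

We use several existing ideas. The Ramsey reduction to comparison-based behavior goes back to Moran et al. [9] and was applied to stopping problems by Correa et al. [10]; Gravin et al. [11] give a general reduction. The harmonic constraint on stopping probabilities is familiar from the secretary problem with an unknown horizon [7], [8]. Equal-revenue weights are a standard tool for auction lower bounds [12]. Random thresholds on a logarithmic scale are used in online search [13], and random markups in prior-independent auctions [14]. The new points here are a pricing rule whose total selling probability telescopes and which discourages delay, and a lower bound with the same leading constant.

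## 3 Trading Model and Problem Definition

### 3.1 Trading Model

There are $n\ge2$ buyers with initial valuations $v_1\ge\dots\ge v_n\ge0$, and fixed arrival times $t_1<\dots<t_n$. Buyer $\pi(j)$ arrives at time $t_j$, which we call *slot* $j$. The discount function $d$ is non-increasing with values in $(0,1]$, and $d_j=d(t_j)$. The seller knows $n$, the times and $d$.

A buyer with initial valuation $v$ who obtains the item at time $t$ and price $p$ has utility $v\,d(t)-p$. The truthful bid in slot $j$ is thus $r_j=d_jv_{\pi(j)}$.

Each buyer bids once, at or after his arrival. The seller sees only times and bids, and answers each bid immediately and irrevocably. Simultaneous bids are processed one at a time. A delay never moves a buyer ahead of another bid, and does not reorder the other bids. Mechanisms are measurable and may be randomized.

For $B>1$, discount class $c$ consists of the $n_c$ slots with $d_j\in(B^{-c},B^{-c+1}]$. We write $H_n=\sum_{j\le n}1/j$.

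### 3.2 Adversary Model and Competitive Ratio

The adversary chooses the valuations, and $\pi$ is uniformly random. Let $r_{(2)}$ be the second-highest truthful bid. The Vickrey auction earns $\mathrm{OPT}=E[r_{(2)}]$. If mechanism $\mathcal M$ has expected revenue $\mathrm{Rev}$, its ratio $\rho_d(\mathcal M)$ is the least $\rho$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{Rev}$ for all valuations. This is the expected competitive ratio of [1].

### 3.3 Concepts of IR and Truthfulness

Each condition below must hold for all fixed times and bids of the other buyers. Expectations are over the mechanism's coins only.

- **Individual rationality (IR).** A truthful buyer has non-negative expected utility.
- **Value-truthfulness.** For a buyer bidding at time $t$, the bid $v\,d(t)$ maximizes expected utility.
- **Semi-time-truthfulness.** For every outcome of the coins, a buyer who wins by reporting truthfully cannot gain by delaying.
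- **Truthfulness.** The mechanism is IR, and no buyer can raise his expected utility by any combination of misreporting and delay.

Semi-time-truthfulness formalizes the delay condition of [1], which sets aside delays by losing buyers. Our notion of truthfulness covers those buyers too.

Define $\rho^*(n,\kappa)=\sup_d\inf_{\mathcal M}\rho_d(\mathcal M)$. Here $d$ ranges over non-increasing discounts with $d_1/d_2\le\kappa$, and $\mathcal M$ over truthful mechanisms, which may depend on $d$.

**Theorem 1 (Main theorem).** *Let $n\ge2$, $\kappa\ge1$ and $\Lambda=4\ln n+\ln\kappa$. Then*
$$\Lambda-4\ln\Lambda-5\ \le\ \rho^*(n,\kappa)\ \le\ \Lambda+O\big(\sqrt{\Lambda\ln\Lambda}\big),$$
*with an absolute implied constant. The lower bound also holds for mechanisms that are only IR and value-truthful.*

Theorem 5 gives the lower bound. Theorems 8 and 11 give the upper bound.

## 4 Lower Bounds on Competitive Ratios

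In this section all buyers bid on time, and we write the bid in slot $j$ as $d_jw_j$. Fix a mechanism. Let $x_j(w_1,\dots,w_j)$ be the unconditional probability that it sells in slot $j$. On every input, $\sum_jx_j\le1$.

### 4.1 Constraints on Payments and Selling Probabilities

Suppose the mechanism is IR and value-truthful, and let $h=(w_1,\dots,w_{j-1})$. By Myerson's characterization [15], $x_j(h,\cdot)$ is non-decreasing, and the expected payment of the buyer in slot $j$ when $w_j=z$ is at most
$$P_j(h,z)=d_j\Big(z\,x_j(h,z)-\int_0^zx_j(h,s)\,ds\Big).$$
Note that $0\le P_j(h,z)\le z\,x_j(h,z)$.

**Lemma 2.** *If $0\le c\le\gamma<\gamma'\le c'$ and $\gamma>0$, then*
$$\int_\gamma^{\gamma'}P_j(h,z)\frac{dz}{z^2}\le d_j\Big[x_j(h,c')-\Big(1-\frac c\gamma\Big)x_j(h,c)\Big].$$

*Proof.* Let $U(z)=\int_0^zx_j(h,s)\,ds$. The integrand is $d_j(U(z)/z)'$ almost everywhere, so the integral equals $d_j[U(\gamma')/\gamma'-U(\gamma)/\gamma]$. Monotonicity gives $U(\gamma')\le\gamma'x_j(h,c')$ and $U(\gamma)\ge(\gamma-c)x_j(h,c)$. ∎

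Next we hide the scale of the valuations. Fix $T,\varepsilon>0$. For $\ell\in\mathbb N$, define the *window* $I_\ell=[e^{2\ell T},e^{(2\ell+1)T}]$, and let $\mu_\ell$ be the distribution on $I_\ell$ with density $1/(Tw)$. For distinct $\ell_1,\dots,\ell_j$, put
$$X(\ell_1,\dots,\ell_j)=E[x_j(w_1,\dots,w_j)],\qquad w_i\sim\mu_{\ell_i}\text{ independently}.$$
The *pattern* of $(\ell_1,\dots,\ell_j)$ is the permutation $\sigma\in S_j$ giving its relative order.

**Lemma 3.** *There are an infinite set $A\subseteq\mathbb N$ and numbers $\xi(\sigma)\in[0,1]$ such that $\xi(\sigma)\le X\le\xi(\sigma)+\varepsilon$ on every tuple of at most $n$ distinct elements of $A$ with pattern $\sigma$. If $\alpha_j$ is the average of $\xi(\sigma)$ over the $\sigma\in S_j$ whose last entry is the largest, then*
$$\sum_{j=1}^n\frac{\alpha_j}{j}\le1.\tag{1}$$

*Proof.* Color each $j$-element subset of $\mathbb N$ by the list of values $\lfloor X/\varepsilon\rfloor$ on its $j!$ orderings. Ramsey's theorem states that every finite coloring of the $j$-subsets of an infinite set is constant on the $j$-subsets of some infinite subset. Apply it for $j=1,\dots,n$ in turn to obtain $A$. Let $\xi(\sigma)$ be the common value of $\varepsilon\lfloor X/\varepsilon\rfloor$ on tuples with pattern $\sigma$.

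Now draw values from $n$ distinct windows of $A$ and order them uniformly at random. The pattern of the first $j$ is uniform, and ends with its largest entry with probability $1/j$. So the item is sold in slot $j$ with probability at least $\alpha_j/j$. Summing over $j$ gives (1). ∎

Lemma 3 uses no incentive property.

### 4.2 Bounds for Non-increasing Discount Functions

**Theorem 4.** *For every non-increasing $d$, every IR and value-truthful mechanism satisfies*
$$\rho_d(\mathcal M)\ge\frac1\Gamma\sum_{i<j}d_j\Big(2+\ln\frac{d_i}{d_j}\Big),\qquad \Gamma=\min\Big\{\max_j j(j-1)d_j,\ \sum_j(j-1)d_j\Big\}.$$

*Proof.* Assume $\rho=\rho_d(\mathcal M)$ is finite. Choose
$$\ell_1<\dots<\ell_{n-2}<\ell^-<\ell<\ell^+$$
in $A$, and write $I_\ell=[\gamma,\gamma e^T]$. Draw $n-2$ *small* valuations independently from $\mu_{\ell_1},\dots,\mu_{\ell_{n-2}}$. Weight the two remaining valuations $(y,z)\in I_\ell^2$ by the symmetric measure
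$$\nu(dy,dz)=\frac{dy\,dz}{T\,yz\max(y,z)}.$$
It satisfies
$$\nu\le\mu_\ell(dy)\frac{dz}{z^2},\qquad \nu\le\mu_\ell(dz)\frac{dy}{y^2},\tag{2}$$
so its total mass is at most $1/\gamma$.

We average the inequality $\mathrm{OPT}\le\rho\cdot\mathrm{Rev}$ over the small valuations and integrate it against $\nu$. By symmetry we may let $y$ be the earlier of the two large valuations. Their slots $i<j$ are uniform among the $\binom n2$ pairs, and the small valuations fill the other slots in uniformly random order.

**The benchmark.** We have $r_{(2)}\ge\min(d_iy,d_jz)$. Substituting $z=ye^s$ gives
$$\int\min(d_iy,d_jz)\,d\nu=\int_{-T}^T\Big(1-\frac{|s|}T\Big)\frac{\min(d_i,d_je^s)}{\max(1,e^s)}\,ds.$$
As $T\to\infty$, the ranges $s<0$, $0\le s\le\ln(d_i/d_j)$ and $s>\ln(d_i/d_j)$ contribute $d_j$, $d_j\ln(d_i/d_j)$ and $d_j$. The limit is therefore $d_j(2+\ln(d_i/d_j))$.

**The revenue.** Draw $c\sim\mu_{\ell^-}$ and $c'\sim\mu_{\ell^+}$ independently of everything else. We bound three kinds of payment.

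*Case 1: the small buyers.* Together they pay at most $\gamma e^{-T}$ in expectation. Their integrated payment is at most $e^{-T}$.

*Case 2: the buyer with valuation $y$.* His history $h$ contains only small valuations. By (2) and Lemma 2, his integrated payment is at most
$$E[x_i(h,c')-x_i(h,c)]+e^{-T}.$$
The windows of $(h,c')$ and $(h,c)$ have the same pattern, so this is at most $\varepsilon+e^{-T}$.

*Case 3: the buyer with valuation $z$.* By (2) and Lemma 2, his integrated payment is at most $d_jE[x_j(h,c')]$, where $h$ now contains $y\sim\mu_\ell$ in slot $i$. Given $j$, the slot $i$ is uniform in $\{1,\dots,j-1\}$. The pattern of $(h,c')$ is then uniform among those ending with their largest entry. Hence this payment is at most $d_j(\alpha_j+\varepsilon)$.

The later slot equals $j$ with probability $(j-1)/\binom n2$. By (1) and $\alpha_j\le1$, we have $\sum_j(j-1)d_j\alpha_j\le\Gamma$. The integrated revenue is thus at most $\Gamma/\binom n2+2\varepsilon+2e^{-T}$. Letting $\varepsilon\to0$ and $T\to\infty$ proves the theorem. ∎

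**Theorem 5.** *For $d_1=1$ and $d_j=\frac{2}{\kappa j(j-1)}$ $(j\ge2)$, every IR and value-truthful mechanism has ratio at least*
$$4\ln n+(1-1/n)\ln\kappa-4.$$
*Moreover, the lower bound of Theorem 1 holds for such mechanisms.*

*Proof.* Here $d_1/d_2=\kappa$ and $\Gamma\le2/\kappa$. Theorem 4 gives
$$\rho\ge\sum_{i<j}\frac{2+\ln(d_i/d_j)}{j(j-1)}.$$
The constant terms sum to $2(H_n-1)\ge2\ln n-1$. Write $\ln(d_i/d_j)=\sum_{i\le k<j}\ln(d_k/d_{k+1})$. The coefficient of $\ln(d_k/d_{k+1})$ is then $k\sum_{j=k+1}^n\frac1{j(j-1)}=1-k/n$. So the logarithmic terms sum to
$$\frac1n\sum_{j=2}^n\ln\frac{d_1}{d_j}=\Big(1-\frac1n\Big)\ln\frac\kappa2+\frac{\ln\big(n!\,(n-1)!\big)}n.$$
Stirling's bound gives $n!\,(n-1)!\ge(n/e)^{2n}$, so the last fraction is at least $2\ln n-2$. Since $3+\ln2<4$, the first claim follows.

If $n>\Lambda$, then $(\ln\kappa)/n<1$, and this bound is at least $\Lambda-5$. If $n\le\Lambda$, take instead $d_1=1$, $d_2=1/\kappa$, and let $d_3=\dots=d_n$ tend to $0$. The bound of Theorem 4 tends to $2+\ln\kappa\ge\Lambda-4\ln\Lambda$. ∎

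### 4.3 A Bound for the Discounted Secretary Problem

In this problem [2] there are no incentives. Stopping in slot $j$ earns $r_j$, and the benchmark is $E[\max_jr_j]$.

**Theorem 6.** *For $d_j=1/j$, every randomized online algorithm for the discounted secretary problem has ratio at least $H_n$.*

*Proof.* Apply Lemma 3 to the stopping probabilities, and draw one valuation from each of $n$ windows of $A$. On every such instance the benchmark is at least $v_1H_n/n$, and $v_2\le e^{-T}v_1$. By (1),
$$E\Big[\frac{\text{reward}}{v_1}\Big]\le e^{-T}+\frac1n\sum_j\frac{\alpha_j+\varepsilon}j\le e^{-T}+\frac1n+\varepsilon.$$
Let $\varepsilon\to0$ and $T\to\infty$. ∎

## 5 Online Truthful Mechanism Design

### 5.1 The Record-or-Ratio Mechanism

**Key idea.** The earlier bids suggest two prices. One is the highest earlier bid $R$. The other is the highest earlier initial valuation $W$, discounted to the present. We randomize over the prices between them, with extra weight on the lower one. The interval can be long, but the selling probability spent inside it is proportional to the resulting decrease in $\ln(R/W)$. These costs therefore telescope.

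Set
$$\delta=\frac{d_1}{\kappa n^2\Lambda},\qquad K=\Big\lceil H_n+\sqrt{2H_n\ln(4\Lambda)}+\ln(4\Lambda)\Big\rceil+1,\qquad L=2K+\ln\frac{d_1}\delta.$$
Then
$$L=\Lambda+O\big(\sqrt{\Lambda\ln\Lambda}\big).\tag{3}$$

Zero bids are ignored. For a positive bid $r$ at time $t$, let $a=\max(d(t),\delta)$, and call $w=r/a$ its *score*. Each buyer receives an independent uniform *tag* in $[0,1]$. A positive bid is a *record* if its pair (score, tag) is lexicographically larger than that of every earlier bid.

The *state* before a bid consists of the highest earlier bid $R$, the highest earlier score $W$, and the number $N$ of earlier records. All three start at $0$. For the analysis we keep updating the state after a sale, so that it depends only on the reports and tags.

> **Mechanism $\mathcal M^*$.**
>
> 1. With probability $2K/L$, choose *record mode* and draw $k$ uniformly from $\{1,\dots,K\}$. Otherwise choose *ratio mode* and draw $\theta\in[\delta,d_1)$ with $\ln\theta$ uniform.
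> 2. While the item is unsold and $N<K$, treat each positive bid $r$ as follows.
>    - In record mode, sell at price $aW$ if the bid is a record and $N=k-1$.
>    - In ratio mode, sell at price $aR/\theta$ if $a\le\theta$ and $r\ge aR/\theta$.
>    - Update the state.

The mechanism uses $O(1)$ arithmetic operations per bid.

### 5.2 Analysis of Mechanism $\mathcal M^*$

Put $q=R/W$, with $q=d_1$ when $W=0$. We read $w/0$ as $+\infty$. Since $a$ is non-increasing in time, $\delta\le a\le q\le d_1$ at every bid.

**Lemma 7.** *Fix all reports and tags. The quantity $q$ never increases. A bid can win only if it is a record and $N<K$. In that case its winning probability and expected payment are*
$$\frac1L\Big(2+\ln\min\Big\{\frac wW,\frac qa\Big\}\Big)\qquad\text{and}\qquad\frac{\min(r,R)+aW}{L}.$$

*Proof.* Let $q^+$ be the value of $q$ after a positive bid. If $w\le W$, then $r\le aW\le R$ and $q^+=q$. If $w>W$, then $q^+=\max(a,R/w)\le q$.

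In ratio mode, the sale condition is $\theta\ge\max(a,R/w)$. The right side is at least $q$ when $w\le W$, and equals $q^+$ when $w>W$. By induction, as long as $N<K$, the item is unsold exactly when $\theta<q$, and the current bid wins exactly when $q^+\le\theta<q$. In particular, only records win.

For a record we have $w\ge W$, so $q^+=\max(a,R/w)$ and $q/q^+=\min\{w/W,q/a\}$. Ratio mode contributes winning probability $\frac1L\ln(q/q^+)$ and expected payment
$$\frac1L\int_{q^+}^q\frac{aR}\theta\,\frac{d\theta}\theta=\frac1L\Big(\frac{aR}{q^+}-\frac{aR}q\Big)=\frac{\min(r,R)-aW}L.$$
In record mode the record wins exactly when $k=N+1$. This contributes probability $2/L$ and payment $2aW/L$. Adding the two modes proves the lemma. ∎

#### 5.2.1 Mechanism $\mathcal M^*$ is Truthful

**Theorem 8.** *For every non-increasing $d$, $\mathcal M^*$ is truthful and semi-time-truthful. It is IR and value-truthful for every outcome of its coins.*

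*Proof.* Fix the other reports and all coins. At whatever time a buyer bids, either no sale is possible or he faces a price $p$ that does not depend on his bid. He wins by bidding above $p$ and loses by bidding below it. So bidding his current value is optimal and gives non-negative utility.

It remains to compare a truthful bid on arrival with a truthful bid after a delay. Mark the quantities after the delay with primes. A truthful score is $v\min(1,d(t)/\delta)$, so
$$a'\le a,\quad w'\le w,\quad q'\le q,\quad W'\ge W,\quad R'\ge R,\quad N'\ge N.$$

**Delay by a winner.** His utility is $a(w-W)$ or $a(w-R/\theta)$, according to the mode. After a delay it is at most $a'(w'-W')^+$ or $a'(w'-R'/\theta)^+$ respectively, which is no larger.

**Delay by any buyer.** Now fix only the tags among the coins. At price $p$ the utility is $(aw-p)^+=a\int_0^w\mathbf 1\{p<as\}\,ds$. By Lemma 7, the expected utility is
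$$\frac{\mathbf 1\{N<K\}}L\int_{W<s<w}\min\Big\{a\Big(2+\ln\frac sW\Big),\ a\Big(2+\ln\frac qa\Big)\Big\}\,ds.$$
The integrand is positive. A delay cannot increase the indicator or enlarge the range of integration. On the remaining range it cannot increase the first term of the minimum. The second term is increasing in $q$, and its derivative in $a$ is $1+\ln(q/a)>0$ for $a\le q$. So it cannot increase either. Averaging over the tags completes the proof. ∎

#### 5.2.2 Competitive Ratio of Mechanism $\mathcal M^*$

From now on all buyers are truthful. Fix distinct tags and number the buyers in decreasing order of (valuation, tag). We call a buyer *better* if his number is smaller. The permutation $\pi$ is still uniform. Let $R_j,W_j,N_j$ denote the state after slot $j$.

Call slot $j$ a *leader* if $\pi(j)$ is the best of the first $j$ buyers, and a *runner-up* if he is the second best. Let $C_j$ count the leaders among the first $j$ slots. The factor $\min(1,d_j/\delta)$ that converts valuations to scores is non-increasing. Hence every record is a leader, and $N_j\le C_j$.

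The leader indicators are independent with means $1/j$. The Chernoff bound $\Pr[C_n\ge H_n+x]\le\exp(-x^2/(2H_n+x))$ and the choice of $K$ give
$$\beta:=\Pr[C_n\ge K-1]\le\frac1{4\Lambda}.\tag{4}$$

Call slot $j$ *early* if $d_j\ge\delta$, and *late* otherwise. Let $G_j$ be the event that $j$ is a leader and that $r_j>0$ (for early $j$) or $r_j>\delta v_2$ (for late $j$).

On $G_j$, bid $j$ is a record. Indeed, if $j$ is early, all scores so far equal the valuations. If $j$ is late, its score exceeds $v_2$, while all earlier buyers are worse and so have scores at most $v_2$. Define
$$Y_j=\mathbf 1_{G_j}\Big(\min(r_j,R_{j-1})+\mathbf 1\{j\text{ early}\}\,d_jW_{j-1}\Big).$$
Lemma 7 gives
$$\mathrm{Rev}\ge\frac1L\sum_{j=2}^nE\big[Y_j\mathbf 1\{C_{j-1}<K\}\big].\tag{5}$$

We first show that the $Y_j$ cover the benchmark.

**Lemma 9.** $\mathrm{OPT}\le\delta v_2+\sum_{j=2}^nE[Y_j]$.

*Proof.* Rank the slots by bid, breaking ties in favor of the better buyer. Let $j$ be the later of the top two slots. Then $r_{(2)}=\min(r_j,R_{j-1})$. Every earlier slot holding a better buyer outranks $j$, so $j$ is a leader or a runner-up.

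Suppose $r_{(2)}>\delta v_2$. If $j$ is late, then $v_{\pi(j)}>v_2$, so $j$ is a leader. If $j$ is a leader, then $G_j$ holds. Consequently, for every arrival order,
$$r_{(2)}\le\delta v_2+\sum_{j\ge2}\mathbf 1_{G_j}\min(r_j,R_{j-1})+\sum_{j\ge2\text{ early}}\mathbf 1\{j\text{ is a runner-up}\}\,r_j.$$

For an early $j\ge2$, condition on the set of the first $j$ buyers, and let $s$ be its second-highest valuation. Slot $j$ is a leader with probability $1/j$ and a runner-up with probability $1/j$. So $\mathbf 1\{j\text{ is a runner-up}\}\,r_j$ and $\mathbf 1_{G_j}d_jW_{j-1}$ both have conditional expectation $d_js/j$. Taking expectations proves the lemma. ∎

The benchmark may be concentrated on rare orders, so (4) alone does not control the loss from closing the auction after $K$ records. The next lemma does.

**Lemma 10.** *Place any fixed set of $m\le n$ buyers in slots $1,\dots,m$ in uniformly random order. For every $z\ge0$,*
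$$\Pr[R_m>z,\ C_m\ge K]\le2\beta\Pr[R_m>z].$$

*Proof.* Let $D_i$ be the set of these buyers whose bid in slot $i$ would exceed $z$, and let $u=\sum_i|D_i|/m$. Since $d$ is non-increasing, $D_1\supseteq D_2\supseteq\cdots$.

If no bid before slot $i$ exceeds $z$, then no member of $D_i$ has arrived. Slot $i$ then receives one with probability at least $|D_i|/m$. Hence
$$\Pr[R_m>z]\ge1-e^{-u}\ge\tfrac12\min(1,u).$$

Next condition on a given buyer occupying a given slot. Deleting him leaves the others in uniformly random order, and every other leader remains a leader. So the conditional probability of $C_m\ge K$ is at most $\beta$. A union bound over the slots $i$ and the members of $D_i$ gives $\Pr[R_m>z,\ C_m\ge K]\le\beta u$. This probability is also at most $\beta$, hence at most $\beta\min(1,u)$. ∎

**Theorem 11.** *For every non-increasing $d$ with $d_1/d_2\le\kappa$,*
$$\rho_d(\mathcal M^*)\le\frac{L}{1-1/\Lambda}=\Lambda+O\big(\sqrt{\Lambda\ln\Lambda}\big).$$

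*Proof.* Fix $j\ge2$, and condition on $\pi(j)$ and the set of the first $j-1$ buyers. This determines $G_j$ and $r_j$, and also $W_{j-1}$ if $j$ is early. The first $j-1$ buyers remain in uniformly random order.

Write $\min(r_j,R_{j-1})=\int_0^{r_j}\mathbf 1\{R_{j-1}>z\}\,dz$. Apply Lemma 10 to this term of $Y_j$, and (4) to the other. We obtain
$$E\big[Y_j\mathbf 1\{C_{j-1}\ge K\}\big]\le2\beta\,E[Y_j].$$
By (5) and Lemma 9, $\mathrm{Rev}\ge(1-2\beta)(\mathrm{OPT}-\delta v_2)/L$.

The two best buyers occupy the first two slots with probability at least $2/n^2$. Hence $\mathrm{OPT}\ge2d_2v_2/n^2\ge2\Lambda\delta v_2$. Together with (4), this gives
$$\mathrm{Rev}\ge\Big(1-\frac1{2\Lambda}\Big)^2\frac{\mathrm{OPT}}L\ge\Big(1-\frac1\Lambda\Big)\frac{\mathrm{OPT}}L.$$
This holds for all distinct tags, and (3) finishes the proof. ∎

Theorem 1 is now proved.

Xue and Li also consider *consumer sovereignty*, meaning that every buyer has some chance to win. To obtain it, replace $\mathcal M^*$ with probability $1/(L+1)$ by a free gift to the bid in a uniformly random position. This preserves Theorem 8 and changes $L$ to $L+1$ in Theorem 11.

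**Corollary 12.** *The optimal worst-case ratio of the discounted secretary problem is $(1+o(1))\ln n$ for known non-increasing discounts, and $\Theta(\log n)$ for arbitrary known discounts.*

*Proof.* Theorem 6 gives both lower bounds, and [2] gives the $O(\log n)$ upper bound for arbitrary known discounts. For non-increasing $d$, define $K$ with $\kappa=1$, so that $K=(1+o(1))\ln n$. Stop at the $k$-th leader, with $k$ uniform in $\{1,\dots,K\}$. Some leader attains $R_n$. By Lemma 10, the expected reward is at least $E[R_n\mathbf 1\{C_n<K\}]/K\ge(1-2\beta)E[R_n]/K$. ∎

### 5.3 Discussion on the Sizes of the Discount Classes

**Two buyers in the first class.** If $n_1\ge2$, then $d_1/d_2<B$, and Theorem 11 gives ratio $(4+o(1))\ln n$ for fixed $B$. The discount in Theorem 5 with $\kappa=1$ has $n_1\ge2$, so this is tight.

The last theorem of [1, Section 4.1] states an $\Omega(n)$ lower bound on the expected ratio in this setting. Its proof assumes that a truthful seller cannot collect a constant fraction of $r_{(2)}$ when that bid follows the highest bid. In the instance used there, however, those two bids are almost equal. Observing the first class and then posting half of its highest bid collects at least $r_{(2)}/2$ on the orders in question. The bounds in [1] for the worst-case-order ratio concern a different quantity and are not affected.

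**Classes of comparable size.** Here a constant ratio is possible if only semi-time-truthfulness is required. Let $m=\lfloor n_1/2\rfloor$.

> **Mechanism $\mathcal M_G$.**
>
> 1. Reject all bids before time $t_{m+1}$. Let $W$ be the largest value of $r/d(t)$ among them, or $0$ if there are none.
> 2. Draw $\lambda$ from the distribution with mass $1/2$ at $1$ and density $\frac14\lambda^{-3/2}$ on $(1,\infty)$.
> 3. From time $t_{m+1}$ on, sell at price $\lambda W d(t)$ to the first buyer who bids at least that amount.

**Theorem 13.** *Let $d$ be non-increasing, $n_1\ge2$ and $\eta\ge1$. Suppose $n_c\le\eta n_1$ for all $c\le\lceil2\log_Bn\rceil$. Then $\mathcal M_G$ is IR, value-truthful and semi-time-truthful, and*
$$\rho_d(\mathcal M_G)\le\frac{200B\eta^2}{(1-B^{-1/2})^2}.$$

*Proof.* A buyer's price does not depend on his bid, which gives IR and value-truthfulness. A winner's utility is $d(t)(v-\lambda W)$. Delaying does not change $W$ and cannot increase $d(t)$, so he does not gain.

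For a set $S$ of slots, let $g(S)$ be the geometric mean of the two largest initial valuations in $S$, with $g(S)=0$ if $|S|<2$. Put $F=E[g(\{1,\dots,2m\})]$. By monotonicity of $g$ and symmetry, $E[g(S)]\le F$ whenever $|S|\le2m$.

**The revenue.** Condition on the set of the first $2m$ buyers, and let its two best buyers have valuations $y\ge z$. We may assume $z>0$. With probability at least $1/4$, the second best is among the first $m$ and the best is among the next $m$. Then $W=z$. If also $\lambda\le y/z$, the item is sold within class 1, for at least $\lambda z/B$. Since $E[\lambda\mathbf 1\{\lambda\le s\}]=\sqrt s/2$ for $s\ge1$, we get $\mathrm{Rev}\ge F/(8B)$.

**The benchmark.** Cut the slots into consecutive blocks $S_1,S_2,\dots$ of size $m$, the last possibly shorter. Let $e_k$ be the first discount in $S_k$. The second-highest bid is at most the geometric mean of the two highest bids, so
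$$\mathrm{OPT}\le\sum_{k\le l}\sqrt{e_ke_l}\;E[g(S_k\cup S_l)]\le F\Big(\sum_k\sqrt{e_k}\Big)^2.$$
Since $n_1\le3m$, at most $n_c/m+1\le4\eta$ blocks start in any class $c\le\lceil2\log_Bn\rceil$. Every other block has $e_k\le n^{-2}$. Therefore
$$\sum_k\sqrt{e_k}\le\frac{4\eta}{1-B^{-1/2}}+1\le\frac{5\eta}{1-B^{-1/2}}.$$
Combining the two bounds proves the theorem. ∎

Unlike $\mathcal M^*$, this mechanism does not deter a losing buyer in the observation phase from delaying.

## 6 Discussion and Conclusion

For random arrivals and known non-increasing discounts with $d_1/d_2\le\kappa$, the optimal worst-case ratio of a truthful-in-expectation auction is asymptotic to $4\ln n+\ln\kappa$. In our mechanism, $2\ln n$ pays for guessing which record to sell to. The remaining $2\ln n+\ln\kappa$ pays for guessing the discount level $\theta$. Since the lower bound does not use incentives in time, preventing delays has no first-order cost in the worst case.

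Several questions remain. Our bounds differ in the second-order term, and they do not determine the best ratio for each individual discount function. The lower bounds use valuations from an unbounded range, so a known bounded range may allow better ratios. Finally, $\mathcal M^*$ needs the current discount, and we do not know the optimal ratio when the seller cannot observe it.
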